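\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}_c}
\DeclareMathOperator{\GAN}{GAN}
\DeclareMathOperator{\WAE}{WAE}
\DeclareMathOperator{\QAE}{QAE}
\DeclareMathOperator{\dom}{dom}

\title{Adversarial Networks and Autoencoders:\\ An Elementary Proof of the Primal-Dual Relationship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Husain, Nock and Williamson showed that the $f$-GAN objective with Lipschitz discriminators is at most the Wasserstein Autoencoder (WAE) objective, with equality for invertible generators. Existing routes to the equality combine convex duality on a space of measures, Kantorovich--Rubinstein duality, and a conversion of couplings into encoders. We give a short proof that needs none of these. After cutting the input space into small cells, we write down an encoder from a matrix and a discriminator from a vector, and a separating hyperplane in $\R^k$ shows that there is no gap between them. The proof makes no compactness, moment, smoothness or growth assumption. It also never inverts the generator, so the two objectives are equal for every measurable generator.
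\end{abstract}

\section{Introduction}
A generator $G:\Z\to\X$ turns a prior $P_Z$ on a latent space into a model $P_G=G\#P_Z$ of a data distribution $P_X$. There are two common ways to score such a model. Adversarial methods \citep{goodfellow,nowozin} take a supremum over discriminators, which try to tell $P_X$ from $P_G$. Autoencoders such as the WAE \citep{tolstikhin} take an infimum over encoders, which pay for reconstruction error and for departing from the prior. The main theorem of \citet[Section 4]{husain} relates the two. When the reconstruction cost is a metric, the discriminators are $1$-Lipschitz, and the latent penalty is an $f$-divergence,
\begin{align*}
f\textrm{-GAN}\le\textrm{WAE},\qquad\text{with equality if $G$ is invertible.}
\end{align*}

The difficulty lies in the equality, which contains Kantorovich--Rubinstein duality as a special case. The original proof imports that duality, a duality theorem for restricted $f$-GANs \citep{liu}, the reparametrization theorem of \citet{tolstikhin}, the gluing lemma and the variational formula for $f$-divergences. Five further lemmas connect these results.

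Here we compare encoders and discriminators directly, using only encoders that are constant on small cells of $\X$. Such an encoder is described by a matrix, and the theorem becomes an exchange of $\inf$ and $\sup$ for one explicit sum, which we prove in full. Apart from basic integration, we use the identity $f^{**}=f$ on the real line, separation of convex sets in $\R^k$, and compactness of $[0,1]^{\mathbb N}$. Our contributions are as follows.\\[0.5\baselineskip]
\noindent$\triangleright$ (Theorem \ref{thm:main}) A self-contained proof of the equivalence, which also removes the assumption that $G$ is invertible. Kantorovich--Rubinstein duality and the reparametrization theorem follow as corollaries.\\[0.5\baselineskip]
\noindent$\triangleright$ (Theorems \ref{thm:discrete} and \ref{thm:lsc}) Two boundary cases of the original statement, neither of which is needed for Theorem \ref{thm:main}. The first is the discrete metric. The second concerns convex functions $f$ that are not lower semicontinuous, where we determine exactly for which $f$ the equivalence is true.

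\section{Preliminaries}
\subsection{Notation}
The input space $\X$ is Polish and the latent space $\Z$ is Euclidean, both with their Borel $\sigma$-algebras. The distributions $P_X$ and $P_Z$ are arbitrary, $G:\Z\to\X$ is measurable, and $\#$ denotes pushforward. For a metric $c$ on $\X$, we write $\Hc$ for the set of all $1$-Lipschitz functions $\X\to\R$, and $c(x,A)$ and $c(A,A')$ for distances to and between sets.

To serve as discriminators, the members of $\Hc$ must be measurable. This holds exactly when $(\X,c)$ is separable and its balls are measurable (Section \ref{sec:scope}), for instance when $c$ metrizes $\X$. A \emph{metric} will mean such a metric, except where we discuss the discrete one.

\subsection{Background}
Throughout, $f:\R\to(-\infty,\infty]$ is convex with $f(1)=0$. Its domain is $\dom f=\{f<\infty\}$ and its conjugate is $f^*(u)=\sup_{s\in\R}\{su-f(s)\}$, so that $f^*(u)\ge u$.

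\begin{definition}[$f$-Divergence]
For distributions $P\ll Q$, let $D_f(P,Q)=\int f(dP/dQ)\,dQ$. If $P\not\ll Q$, let $D_f(P,Q)=\infty$.
\end{definition}

We rely on three textbook facts. For the first two, see \citet[Theorems 7.4, 12.2 and 11.3]{rockafellar}.
\begin{itemize}
\item[(F1)] The function $f^*$ is convex, lower semicontinuous and finite somewhere. The function $f^{**}$ is the lower semicontinuous hull of $f$. It has conjugate $f^*$ and agrees with $f$ except possibly at the endpoints of $\dom f$.
\item[(F2)] If $S,T\subseteq\R^k$ are nonempty, convex and disjoint, there is $\theta\ne0$ with $\theta\cdot y\le\theta\cdot v$ for all $y\in T$ and $v\in S$.
\item[(F3)] A countable product of copies of $[0,1]$ is compact.
\end{itemize}
By (F1), $f$ has an affine minorant, so $D_f$ is always well defined.

\subsection{Generative Models}
\subsubsection{Wasserstein Autoencoder}
An \emph{encoder} is a Markov kernel $E$ from $\X$ to $\Z$. Its \emph{aggregated posterior} is $E\#P_X=\int E(x)\,dP_X(x)$.

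\begin{definition}[WAE, \citealp{tolstikhin}]
For $\lambda>0$,
\begin{align*}
\WAE_{c,\lambda\cdot D_f}(P_X,G)=\inf_E\left\{\int_\X\E_{z\sim E(x)}[c(x,G(z))]\,dP_X(x)+\lambda D_f(E\#P_X,P_Z)\right\}.
\end{align*}
\end{definition}

\subsubsection{$f$-Generative Adversarial Network}
\begin{definition}[$f$-GAN, \citealp{nowozin}]
With discriminator class $\Hc$,
\begin{align*}
\GAN_f(P_X,G;\Hc)=\sup_{h\in\Hc}\left\{\E_{P_X}[h]-\E_{P_G}[f^*(h)]\right\}.
\end{align*}
\end{definition}
Since we assume no moments, the supremum runs over those $h$ for which the expression is defined in $[-\infty,\infty]$. The proof of Theorem \ref{thm:main} shows that bounded $h$ give the same value.

\section{Related Work}
The closest work is \citet{husain}, whose argument passes through the decomposition
\begin{align}\label{eq:infconv}
\GAN_f(P_X,G;\Hc)=\inf_{P'}\{W_c(P_X,P')+D_f(P',P_G)\}.
\end{align}
Here $W_c(P,Q)$ is the infimum of $\E[c(X,Y)]$ over couplings of $P$ and $Q$. They obtain \eqref{eq:infconv} from Kantorovich--Rubinstein duality \citep{villani} and a theorem of \citet{liu}. The latter rests on the Fenchel--Moreau theorem in a function space, Ky Fan's minimax theorem and conjugates of integral functionals. As stated there, it has an infimum over \emph{finitely additive} $P'$, and it asks that $f$ be lower semicontinuous, finite near $1$ and infinite on the negative axis.

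Other versions of \eqref{eq:infconv} also come from infinite-dimensional convex duality. \citet{farnia} treat compact spaces and nondecreasing $f^*$, and \citet{terjek} treats compact metric spaces. \citet{dupuis}, for the Kullback--Leibler divergence, and \citet{birrell} work on Polish spaces under admissibility conditions. To reach the WAE from these results, one still needs Kantorovich--Rubinstein duality and a passage from couplings to encoders. The right side of \eqref{eq:infconv} is also closely related to the entropy-transport problems of \citet{liero}, who prove duality with a minimax theorem on measures. Short duality proofs are known for transport with both marginals fixed \citep{edwards,savare} and for Wasserstein robust optimization \citep{zhang}. These do not involve a divergence penalty.

Several of our ingredients are borrowed. Discretization is a classical device in transport theory, and \citet{shekhar} recently used it for another minimum-divergence duality. Our function $L$ below is a discrete, one-sided form of the usual entropy-transport Lagrangian \citep{liero}. Our discriminator is a $c$-transform, that is, the extension formula of \citet{mcshane}. Separation followed by the finite intersection property is a standard proof of the minimax theorems of \citet{kneser} and \citet{fan}. What we have not seen elsewhere is the choice of topology and test vectors that lets this argument handle every growth rate of $f$ at once, and the statement of the equivalence for non-invertible $G$.

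\section{Quantized Autoencoders}
Our proof uses one auxiliary objective. Fix $\epsilon>0$ and a finite or countable measurable partition $A_1,A_2,\dots$ of $\X$ into \emph{cells}. Put $p_i=P_X(A_i)$ and $q_j=P_G(A_j)$. From now on $i$ ranges over $I=\{i:p_i>0\}$ and $j$ over $J=\{j:q_j>0\}$. Let $c_{ij}$ be $c(A_i,A_j)$ rounded down to a multiple of $\epsilon$. The rounding serves only to make minima over $j$ attained.

\begin{definition}[Quantized Autoencoder]
A \emph{plan} is a nonnegative matrix $\pi=(\pi_{ij})_{I\times J}$ with $\sum_j\pi_{ij}=p_i$ for all $i$. Put $C(\pi)=\sum_{i,j}\pi_{ij}c_{ij}$ and $s_j(\pi)=q_j^{-1}\sum_i\pi_{ij}$. The quantized autoencoder objective is
\begin{align*}
\QAE=\inf_\pi\Big\{C(\pi)+\lambda\sum_jq_jf(s_j(\pi))\Big\}.
\end{align*}
\end{definition}

We state the theorem with the usual requirement of $f$-GANs that $f$ be lower semicontinuous. Theorem \ref{thm:lsc} deals with all remaining convex $f$.

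\begin{theorem}[Equivalence for every generator]\label{thm:main}
Let $c$ be a metric, let $f:\R\to(-\infty,\infty]$ be convex with $f(1)=0$, and let $\lambda>0$. For every measurable $G$, invertible or not,
\begin{align}\label{eq:main}
\GAN_{\lambda f}(P_X,G;\Hc)\le\WAE_{c,\lambda\cdot D_f}(P_X,G).
\end{align}
If $f$ is lower semicontinuous, the two sides are equal, possibly both to $+\infty$.
\end{theorem}

\begin{proof}[Proof outline (the complete proof is in Section \ref{proof:main})]
Take $\lambda=1$ and cells of diameter at most $\epsilon$. We show that
\begin{align*}
\GAN\le\WAE\le\QAE+3\epsilon\le\GAN+3\epsilon.
\end{align*}
The first inequality is the Lipschitz condition together with $su\le f(s)+f^*(u)$. For the second, a plan defines an encoder: given $x\in A_i$, choose $j$ with probability $\pi_{ij}/p_i$ and draw $z$ from the prior conditioned on $G(z)\in A_j$. For the third, put a price $b_j$ on each cell and consider
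\begin{align*}
L(\pi,b)=\sum_{i,j}\pi_{ij}(c_{ij}+b_j)-\sum_jq_jf^*(b_j).
\end{align*}
Maximizing over $b$ recovers the quantized objective of $\pi$. Minimizing over $\pi$ gives at most the score of the discriminator $h(x)=\inf_j\{c(x,A_j)+b_j\}$. Facts (F2) and (F3) let us exchange the two operations.
\end{proof}

One point in the exchange needs an idea. An entrywise limit of plans can lose mass, and the penalty need not prevent this when $f$ grows only linearly, as it does for the original GAN. We return the mass lost by row $i$ to a cell nearest to $A_i$. We also test only against prices that equal their maximum on all but finitely many cells. Escaping mass was then already paying the highest price, so returning it cannot increase $L$.

Invertibility plays no role because conditioning the prior on $G(z)\in A_j$ takes the place of applying $G^{-1}$. The resulting density on $\Z$ depends on $z$ only through $G(z)$, so the divergence is the same in $\Z$ as in $\X$.

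For $f$ equal to $0$ at $1$ and $\infty$ elsewhere, we have $f^*(u)=u$, and Theorem \ref{thm:main} reads
\begin{align*}
\sup_{h\in\Hc}\{\E_{P_X}[h]-\E_{P_G}[h]\}=\inf_{E:\,E\#P_X=P_Z}\int_\X\E_{z\sim E(x)}[c(x,G(z))]\,dP_X(x).
\end{align*}
The left side is at most $W_c(P_X,P_G)$ by the Lipschitz condition. The right side is at least $W_c(P_X,P_G)$ because $(x,G(z))$ is a coupling. Both therefore equal $W_c(P_X,P_G)$. This recovers Kantorovich--Rubinstein duality and, for metric costs, the reparametrization theorem of \citet{tolstikhin}.

\section{Scope of the Equivalence}\label{sec:scope}
The theorem of \citet{husain} mentions neither separability of $c$ nor semicontinuity of $f$. We account for both here.

Their statement takes \emph{all} $1$-Lipschitz functions as discriminators, and this forces separability. Indeed, if these functions are measurable, then so is every $c$-closed set $A$, being the zero set of $c(\cdot,A)$. A non-separable metric space contains an uncountable set whose points are pairwise at least some $\delta>0$ apart. All its subsets are $c$-closed, hence Borel. This is impossible, because an uncountable Borel subset of a Polish space has the cardinality of the continuum \citep[Theorem 13.6]{kechris} and so has more subsets than there are Borel sets. Conversely, if $c$ is separable with measurable balls, then every $c$-open set is a countable union of balls, so $c$ and all members of $\Hc$ are measurable.

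For a non-separable metric one can instead keep only the measurable members of $\Hc$, as the notation section of \citet{husain} does. The one such case they use is the scaled discrete metric, and our proof covers it with a different choice of cells. For other non-separable measurable metrics, the proof of \eqref{eq:main} is unchanged, but we make no claim of equality.

\begin{theorem}\label{thm:discrete}
Let $\gamma>0$, let $c(x,y)=\gamma$ for all $x\ne y$, and let $\Hc$ consist of the measurable $1$-Lipschitz functions. Then the conclusions of Theorem \ref{thm:main} hold.
\end{theorem}
The proof is in Section \ref{proof:discrete}. As for $f$, only semicontinuity at the point $1$ matters.

\begin{theorem}\label{thm:lsc}
Let $c$ be as in Theorem \ref{thm:main} or Theorem \ref{thm:discrete}, and let $f$ be convex with $f(1)=0$. If $f$ is lower semicontinuous at $1$, in particular if it is finite near $1$, then equality holds in \eqref{eq:main}. Otherwise \eqref{eq:main} is strict whenever $P_X=P_G$, even for invertible $G$.
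\end{theorem}
The proof is in Section \ref{proof:lsc}. An example of the second kind is the function equal to $\infty$ on $(-\infty,1)$, to $0$ at $1$, and to $-1$ on $(1,\infty)$. The original statement must therefore be read as excluding such $f$, and we cover all the others.

\section{Discussion and Conclusion}
The equivalence between Lipschitz $f$-GANs and Wasserstein Autoencoders follows from two explicit constructions and an elementary minimax argument for matrices. The proof shows that the equivalence holds for every generator, including the usual ones whose latent dimension is smaller than that of the data. Any bound on the Lipschitz $f$-GAN objective, such as a generalization bound, is therefore a bound on the WAE objective for these generators too. The result concerns unrestricted encoders and all Lipschitz discriminators. It does not measure the gap that appears when both are confined to parametric families.

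\newpage
\appendix
\section{Appendix}
Since $\lambda D_f=D_{\lambda f}$, we replace $f$ by $\lambda f$ and assume $\lambda=1$. We write $\GAN$ and $\WAE$ for the two sides of \eqref{eq:main}.

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

\begin{lemma}\label{lem:weak}
$\GAN\le\WAE$.
\end{lemma}
\begin{proof}
Let $E$ be an encoder with finite objective, let $r=d(E\#P_X)/dP_Z$, and draw $X\sim P_X$ and $Z\sim E(X)$. Let $h\in\Hc$ have a defined score other than $-\infty$, so that $\E_{P_X}[h]>-\infty$ and $\E_{P_G}[f^*(h)]<\infty$. Integrating $h(X)\le c(X,G(Z))+h(G(Z))$ and $r\cdot(h\circ G)\le f(r)+f^*(h\circ G)$ gives
\begin{align*}
\E_{P_X}[h]&\le\E[c(X,G(Z))]+\E_{P_Z}[r\cdot(h\circ G)]\\
&\le\E[c(X,G(Z))]+D_f(E\#P_X,P_Z)+\E_{P_G}[f^*(h)].
\end{align*}
The same two pointwise bounds show that all these integrals exist and are finite. Now subtract $\E_{P_G}[f^*(h)]$.
\end{proof}

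\begin{lemma}\label{lem:encoder}
If every cell has diameter at most $\epsilon$, then $\WAE\le\QAE+3\epsilon$.
\end{lemma}
\begin{proof}
Let $\nu_j$ be $P_Z$ conditioned on $G^{-1}(A_j)$, an event of probability $q_j$. Given a plan $\pi$, set
\begin{align*}
E(x)=\sum_j\frac{\pi_{ij}}{p_i}\,\nu_j\qquad(x\in A_i),
\end{align*}
and $E(x)=P_Z$ on the $P_X$-null cells. Then $E\#P_X=\sum_jq_js_j(\pi)\nu_j$ has $P_Z$-density $s_j(\pi)$ on $G^{-1}(A_j)$, so $D_f(E\#P_X,P_Z)=\sum_jq_jf(s_j(\pi))$. Since $c\le c_{ij}+3\epsilon$ on $A_i\times A_j$, the reconstruction cost is at most $C(\pi)+3\epsilon$.
\end{proof}

The next lemma is needed only because $f$ may be finite at negative arguments, in which case $f^*$ is not monotone.

\begin{lemma}\label{lem:slopes}
If $f$ is lower semicontinuous, there is a nonempty interval $U$ on which $f^*$ is finite and nondecreasing, such that $f(s)=\sup_{u\in U}\{su-f^*(u)\}$ for all $s\ge0$.
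\end{lemma}
\begin{proof}
If $f^*$ is nondecreasing, take $U=\dom f^*$ and use (F1). Otherwise convexity gives $f^*(u)\to\infty$ as $u\to-\infty$. Since also $f^*(u)\ge u$, the function $f^*$ has a minimizer $u_0$. Take $U=[u_0,\infty)\cap\dom f^*$. Nothing is lost from the supremum in (F1), because $su-f^*(u)\le su_0-f^*(u_0)$ for $u<u_0$ and $s\ge0$.
\end{proof}

\begin{lemma}\label{lem:minimax}
If $f$ is lower semicontinuous, then $\QAE\le\GAN$ for every partition.
\end{lemma}
\begin{proof}
Assume $\GAN<\infty$ and fix a real $t>\GAN$. Call $b\in U^J$ a \emph{price list} if it has a largest entry and all but finitely many of its entries equal that one. Price lists form a convex set, and each takes finitely many values. For a plan $\pi$ and a price list $b$, let
\begin{align}\label{eq:L}
L(\pi,b)=\sum_{i,j}\pi_{ij}(c_{ij}+b_j)-\sum_jq_jf^*(b_j)=C(\pi)+\sum_jq_j\big(s_j(\pi)b_j-f^*(b_j)\big).
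\end{align}
This is finite when $C(\pi)<\infty$ and is $+\infty$ otherwise. It is affine in $\pi$ and concave in $b$.

\medskip\noindent\emph{Step 1: for each $b$, some plan has $L(\pi,b)\le\GAN$.}
Let $\pi$ put all the mass of row $i$ on a column minimizing $c_{ij}+b_j$, and let
\begin{align*}
h(x)=\inf_j\{c(x,A_j)+b_j\}.
\end{align*}
This is an infimum of $1$-Lipschitz functions and is at least $\min b$, so $h\in\Hc$. On $A_i$ we have $h\ge\min_j(c_{ij}+b_j)$. On $A_j$ we have $\min b\le h\le b_j$, and hence $f^*(\min b)\le f^*(h)\le f^*(b_j)$. The score of $h$ is therefore defined, and
\begin{align*}
L(\pi,b)\le\E_{P_X}[h]-\E_{P_G}[f^*(h)]\le\GAN.
\end{align*}
(By monotone convergence, the bounded discriminators $\min(h,N)$ approach this score as $N\to\infty$.)

\medskip\noindent\emph{Step 2: for any $b^1,\dots,b^k$, some plan has $L(\pi,b^l)\le t$ for all $l$.}
The set
\begin{align*}
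S=\{(L(\pi,b^1),\dots,L(\pi,b^k)):C(\pi)<\infty\}\subseteq\R^k
\end{align*}
is convex, and it is nonempty by Step 1. Suppose it misses $T=(-\infty,t]^k$, and take $\theta$ from (F2). Since $\theta\cdot y$ is bounded above on $T$, we have $\theta\ge0$, and we may scale so that $\sum_l\theta_l=1$. Every plan with $C(\pi)<\infty$ then satisfies
\begin{align*}
L\Big(\pi,\sum_l\theta_lb^l\Big)\ge\sum_l\theta_lL(\pi,b^l)\ge t>\GAN,
\end{align*}
which contradicts Step 1.

\medskip\noindent\emph{Step 3: some plan has $L(\pi,b)\le t$ for all $b$.}
For each row $i$, fix a column $a(i)$ minimizing $c_{ij}$. A plan is determined by its entries with $j\ne a(i)$, and these are constrained only by $\pi_{ij}\ge0$ and $\sum_{j\ne a(i)}\pi_{ij}\le p_i$. In these coordinates the plans form a closed subset of a countable power of $[0,1]$. We give them this topology, which is compact by (F3).

Fix $b$ and put $w_{ij}=c_{ij}+b_j-\min b\ge0$. Up to an additive constant, $L(\pi,b)$ is the sum over $i$ of the nonnegative functions
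\begin{align*}
R_i(\pi)=\sum_j\pi_{ij}w_{ij}=p_iw_{i,a(i)}+\sum_{j\ne a(i)}\pi_{ij}\,(w_{ij}-w_{i,a(i)}).
\end{align*}
The coefficient $w_{ij}-w_{i,a(i)}$ is nonnegative whenever $b_j=\max b$, and thus for all but finitely many $j$. A series of nonnegative lower semicontinuous functions is lower semicontinuous, being the supremum of its partial sums. Hence each $R_i$ is lower semicontinuous, and so is $L(\cdot,b)$. The sets $\{\pi:L(\pi,b)\le t\}$ are therefore closed. Any finitely many of them meet by Step 2, so by compactness they all do.

\medskip\noindent\emph{Step 4: this plan has quantized objective at most $t$.}
Write $s_j=s_j(\pi)$ and $g_j(u)=q_j(s_ju-f^*(u))$. For each $u\in U$ the series $\sum_jg_j(u)$ converges absolutely, since $\sum_jq_js_j=\sum_jq_j=1$. Fix $u\in U$, an integer $m$, and any $b_j\in U$ for $j\le m$. Let $M$ be the largest of $u$ and these $b_j$. For $n>m$, complete them to a price list by setting $b_j=u$ for $m<j\le n$ and $b_j=M$ for $j>n$. Letting $n\to\infty$ in \eqref{eq:L} gives
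\begin{align*}
C(\pi)+\sum_{j\le m}g_j(b_j)+\sum_{j>m}g_j(u)\le t.
\end{align*}
By Lemma \ref{lem:slopes}, the supremum of $g_j(b_j)$ over $b_j\in U$ is $q_jf(s_j)$. Taking these suprema for $j\le m$ and then letting $m\to\infty$ yields $C(\pi)+\sum_jq_jf(s_j)\le t$. Thus $\QAE\le t$ for every $t>\GAN$.
\end{proof}

The theorem now follows. Lemma \ref{lem:weak} is \eqref{eq:main}. For the equality, cover $\X$ by countably many balls of radius $\epsilon/2$ and remove from each ball the earlier ones. For this partition, Lemmas \ref{lem:encoder} and \ref{lem:minimax} give $\WAE\le\GAN+3\epsilon$. Let $\epsilon\to0$.\qed

\subsection{Proof of Theorem \ref{thm:discrete}}\label{proof:discrete}
Lemmas \ref{lem:weak}, \ref{lem:slopes} and \ref{lem:minimax} apply unchanged, because $c$ and the functions $c(\cdot,A_j)$ are measurable. It remains to find, for $0<\epsilon<\gamma$, a partition with $\WAE\le\QAE+\epsilon$.

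Let $\kappa=1-\epsilon/\gamma$, $\rho=dP_X/d(P_X+P_G)$ and $\ell=\rho/(1-\rho)\in[0,\infty]$. Take as cells $\{\ell=0\}$, $\{\ell=\infty\}$ and $\{\kappa^{k+1}<\ell\le\kappa^k\}$ for $k\in\mathbb Z$. Let $\mu_i=P_X(\cdot\mid A_i)$, and let $\nu_j$ be as in Lemma \ref{lem:encoder}. If $i\in I\cap J$, then $A_i$ is of the third kind, and $\mu_i$ has density $\ell q_i/p_i\ge\kappa$ with respect to $G\#\nu_i=P_G(\cdot\mid A_i)$. We may therefore define distributions on $\X\times\Z$ by
\begin{align*}
\sigma_{ij}=\mu_i\otimes\nu_j\quad(i\ne j),\qquad
\sigma_{ii}=\kappa\,(G,\mathrm{Id})\#\nu_i+(\mu_i-\kappa\,G\#\nu_i)\otimes\nu_i.
\end{align*}
Each $\sigma_{ij}$ has marginals $\mu_i$ and $\nu_j$. The mean of $c(x,G(z))$ under it is $\gamma\le c_{ij}+\epsilon$ if $i\ne j$, and at most $(1-\kappa)\gamma=\epsilon$ if $i=j$.

Given a plan $\pi$, the distribution $\sum_{i,j}\pi_{ij}\sigma_{ij}$ has first marginal $P_X$. Let $E(x)$ be its conditional law of $z$ given $x$, which exists since $\Z$ is Euclidean. This encoder has the same aggregated posterior as the one in Lemma \ref{lem:encoder}, and its reconstruction cost is at most $C(\pi)+\epsilon$.\qed

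\subsection{Proof of Theorem \ref{thm:lsc}}\label{proof:lsc}
Let $\bar f=f^{**}$. By (F1), $f$ and $\bar f$ have the same GAN objective, and $f$ is lower semicontinuous at $1$ exactly when $\bar f(1)=0$.

Suppose first that $1$ is an endpoint of $\dom f$. A probability density with values in $\dom\bar f$ lies on one side of $1$, so it equals $1$ almost everywhere. If $\bar f(1)=0$, then $D_f=D_{\bar f}$, and the equality for $\bar f$ is the equality for $f$. If $\bar f(1)<0$ and $P_X=P_G$, then $h-f^*(h)\le\bar f(1)$ gives $\GAN\le\bar f(1)<0\le\WAE$.

Suppose now that $1$ is interior to $\dom f$, so that $\bar f(1)=0$. By \eqref{eq:main} and the equality for $\bar f$, it suffices to turn an encoder $E$ with finite $\bar f$-objective $v$ into encoders whose $f$-objective exceeds $v$ by arbitrarily little. Fix $x_0\in\X$ and let $Z_n=\{z:c(x_0,G(z))\le n\}$. Let $E_n$ run $E$ and, if the code falls in $Z_n$, redraw it from $P_Z(\cdot\mid Z_n)$. If $P_Z(Z_n)=0$, put $E_n=E$.

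Redrawing adds at most $2n$ to the reconstruction cost. On $Z_n$ it replaces the density of $E\#P_X$ by its mean $m_n$ over $Z_n$, which does not increase $D_{\bar f}$, by Jensen's inequality. Hence, for $0<\eta<1$, the encoder
\begin{align*}
E'=(1-\eta)E+\eta\sum_{n\ge1}2^{-n}E_n
\end{align*}
has $\bar f$-objective at most $v+4\eta$. We have $Z_n\uparrow\Z$ and $m_n\to1$. So at almost every $z$, the density of $E'\#P_X$ is an average of points of $\dom\bar f$ that gives positive weight to an interior point. It is therefore itself an interior point, where $f=\bar f$. Thus the $f$-objective of $E'$ is also at most $v+4\eta$.\qed

\end{document}
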